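# Robust Detection in Tandem Networks When the Location of the Contamination Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary hypothesis testing by a tandem of agents whose observations are contaminated in Huber's sense. The agents know bounds on the mean and the peak of their contamination values, but not where the contamination lies. Whether a fusion center can learn the hypothesis does not depend on the peak. For a tandem with a finite message alphabet it does, and we give a necessary and sufficient condition for learning. Without a peak constraint, every mean contamination $\epsilon>0$ leaves an error floor, for every alphabet size $D$ and every pair of nominal distributions. The floor is $\exp(-\Theta(D/\epsilon))$ once $D$ exceeds a constant plus $4\log^*(1/\epsilon)$. For one-bit messages, we construct an asymptotically Pareto optimal rule. In symmetric problems it gives the exact limiting minimax error. This equals the error of agents who are evenly contaminated but do not know their own positions.

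## I. Introduction

This paper concerns a tandem network in which some agents have unreliable observations and nobody knows which ones. Each agent combines its observation with a message from its predecessor and sends a message to its successor. The last agent decides between two hypotheses.

Ho, Tay, Quek and Chong [1] developed the minimax theory of this network under Huber's contamination model. They let the contamination values vary along the tandem, on the assumption that each agent knows its own value and those of its predecessors. Separately, they studied agents who do not know their positions. We ask the complementary question: *what can a tandem learn if the agents know their positions and the total amount of contamination, but not the position of the contamination?*

An operator may know that one percent of the sensors along a pipeline are faulty without knowing whether the faults are scattered or clustered. A fusion center can ignore the difference. We show that a tandem cannot.

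### A. Related Work

Huber [2] reduced robust testing between two contamination classes to testing between a pair of least favorable distributions (LFDs). The reduction was extended to parallel networks in [3], and to tandems and trees in [1]. Under contamination the LFDs have a bounded likelihood ratio. One-bit messages then do not suffice for learning, whereas three messages do [4]–[6]. Known contamination is therefore overcome by a single additional message.

Hellman and Cover [7] found the best error when all agents use the same rule. Managoli and Prabhakaran [8] recently extended this theory to distributions chosen adaptively from fixed convex sets. In these works the uncertainty is constrained one observation at a time, so contamination cannot be saved and then spent in a burst. For centralized tests, corruption of a fraction of the sample is comparable to independent contamination [9], [10]. Those comparisons do not preserve the constraints of a tandem.

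The closest technique is due to Wang [11], building on [12]. His approximate counting bound implies that a deterministic read-once branching program of width $D$ and length $n$ can separate strings with at most $t$ ones from strings with at most $t$ zeros only if $t=O(\sqrt{nD})$. Combined with our block construction and a union bound, this would give a floor of $\exp(-O((D/\epsilon)\log(1/\epsilon)))$. Our Lemma 4 adapts his potential argument to overlaps of probability vectors. It removes the logarithm and gives the correct order.

Our strategies use classical ingredients: run tests [4], [5], the tribes function [13], AND–OR amplification [14], [15], the extreme-event transitions of [7], and reservoir sampling [16].

### B. Our Contributions

1. We determine exactly when some finite alphabet permits learning, in terms of the mean and peak contamination (Theorem 1). Off the boundary of this condition, either three messages suffice or no finite number does.
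2. Without a peak constraint, we determine the order of the exponent of the error floor (Theorem 2). When $D\ge3$ and $\epsilon$ vary with the number of agents, learning is possible if and only if $D/\epsilon\to\infty$ (Corollary 1).
3. For one-bit messages, we give a Pareto optimal rule in which agent $k$ overrules its predecessor with probability proportional to $1/k$. It yields the exact limiting minimax error for one explicit prior ratio, which corresponds to equal priors in symmetric problems (Theorem 3).

We treat collaborating agents. The lower bounds hold for all decision rules, including those of selfish agents.

Section II sets up the model. Section III characterizes learning, and Section IV quantifies the error floor. Examples and open questions follow in Sections V and VI.

## II. Problem Formulation

Hypothesis $H_i$ has prior probability $\pi_i\in(0,1)$, for $i=0,1$. The nominal distributions $P_0^*\ne P_1^*$ have densities $p_0,p_1$ with respect to $P_0^*+P_1^*$. For $u\in[0,1]$, let
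$$\mathcal P_i(u)=\{(1-u)P_i^*+uR:\ R\text{ a probability measure}\}.$$
Under $H_i$, the observations $Y_1,\dots,Y_N$ are independent, and $Y_k$ has a distribution $P_k\in\mathcal P_i(\epsilon_k)$. Given $0<\epsilon\le\bar\epsilon\le1$, the *profile* $(\epsilon_k)$ is *admissible* if
$$\frac1N\sum_{k=1}^N\epsilon_k\le\epsilon,\qquad \max_k\epsilon_k\le\bar\epsilon .$$
The profile and the $P_k$ may depend on the hypothesis and on the decision rules, but they are fixed before any observation is made. Taking $\bar\epsilon=\epsilon$ gives identical uncertainty classes, as in [1]. Taking $\bar\epsilon=1$ removes the peak constraint.

Agent $k$ sends a message $U_k=\phi_k(Y_k,U_{k-1})$ from an alphabet of size $D\ge2$. Here $U_0=0$, and $U_N\in\{0,1\}$ is the decision. The rules may depend on $k$ and $N$, and may use independent private randomization. A *strategy* is a sequence of such rules. Let $P_{F,N}$ and $P_{M,N}$ be its worst-case false alarm and missed detection probabilities, and define
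$$E_N(D,\epsilon,\bar\epsilon)=\inf_{\phi_1,\dots,\phi_N}\{\pi_0P_{F,N}+\pi_1P_{M,N}\}.$$
We say that $D$ messages *learn* if $E_N\to0$ as $N\to\infty$.

The *level* of a set of agents is the mean of their $\epsilon_k$. When the tandem is divided into $m$ *blocks*, block $j$ consists of the agents $\lfloor (j-1)N/m\rfloor<k\le\lfloor jN/m\rfloor$. If the tandem has level $z$, the block levels satisfy
$$z_1+\dots+z_m=mz+o(1).\tag{1}$$
All $o(1)$ terms refer to $N\to\infty$ with the other parameters fixed. They are uniform over profiles and distributions.

Our conditions are expressed through the function
$$\Gamma(u,v)=\int\max\{(1-u)p_0,\ (1-v)p_1\},$$
which is nonincreasing and 1-Lipschitz in each argument.

**Lemma 1.** *If $\Gamma(u,v)\le1$, then $\mathcal P_0(u)\cap\mathcal P_1(v)\neq\emptyset$. If $\Gamma(u,v)=1+g>1$, there are an event $V$ and numbers $0\le r_1<r_0\le1$, with $r_0-r_1=g$, that have the following property. Over any set of agents of level $z$, the mean of $P_k(V)$ is at least $r_0-(z-u)_+$ under $H_0$, and at most $r_1+(z-v)_+$ under $H_1$.*

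*Proof.* In the first case, the density $\max\{(1-u)p_0,(1-v)p_1\}+(1-\Gamma(u,v))p_0$ belongs to both classes. In the second, take
$$V=\{(1-u)p_0\ge(1-v)p_1\},\quad r_0=(1-u)P_0^*(V),\quad r_1=1-(1-v)P_1^*(V^c).$$
The mean of $P_k(V)$ is at least $(1-z)P_0^*(V)$ under $H_0$, and at most $1-(1-z)P_1^*(V^c)$ under $H_1$. ∎

If $\Gamma(\epsilon,\epsilon)\le1$, no test can distinguish the hypotheses. We exclude this case throughout.

**Assumption 1.** $\Gamma(\epsilon,\epsilon)>1$.

## III. Robust Learning with a Finite Alphabet

We begin with two strategies.

**Lemma 2 (Counter).** *Let $\Gamma(u,u)=1+g>1$, and let $d\ge1$ be an integer. There is an $L\ge dg^2/16$ such that, for large $N$, a strategy with $d+1$ messages has both error probabilities at most*
$$\exp\{-L+(8L/g)(z-u)_+\}$$
*for every $z$ and every profile of level $z$.*

*Proof.* Apply Lemma 1 to $(u,u)$ and put $s=2d/(r_0+r_1)\ge d$. An agent with $Y_k\in V$ fires with probability $s/N$. The messages record the number of firings, truncated at $d$. The decision is $H_0$ if the total number $X$ is at least $d$.

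By independence, $\mathbb Ee^{\tau X}\le\exp((e^\tau-1)\mathbb EX)$ for all real $\tau$. Use Chernoff's bound with $\tau=g/4$ under $H_1$ and $\tau=-g/4$ under $H_0$. Since $e^\tau-1\le\tau+\tau^2$ for these values, the logarithm of either error probability is at most
$$s\{-|\tau|g/2+\tau^2+2|\tau|(z-u)_+\}.$$
This is the claim with $L=sg^2/16$. ∎

Taking $u=\epsilon$ and $d\to\infty$ shows that a fusion center learns for every $\bar\epsilon$.

**Lemma 3 (Veto test).** *Let $\Gamma(u,v)>1$. There is a $\gamma>0$ such that, for each $m\ge2$ and large $N$, a three-message strategy has the following properties.*

- *Its false alarm probability is at most $m^{-\gamma}$ if all $m$ blocks have level at most $u$.*
- *Its missed detection probability is at most $\exp(-\theta m^\gamma)+o(1)$ if at least $\theta m$ blocks have level at most $v$.*

*Proof.* With the notation of Lemma 1, put $\gamma=(r_0-r_1)/(r_0+r_1)$ and $s=2\log m/(r_0+r_1)$. In a block of length $\ell$, an agent with $Y_k\in V$ vetoes with probability $s/\ell$. The decision is $H_1$ if some block has no veto. One absorbing message records that such a block has been completed. The other two record whether the current block has been vetoed.

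Under $H_0$, a block of level at most $u$ has no veto with probability at most $e^{-sr_0}=m^{-1-\gamma}$. Under $H_1$, a block of level at most $v$ has no veto with probability at least $e^{-sr_1}-o(1)=m^{-1+\gamma}-o(1)$. A union bound gives the first claim, and independence gives the second. ∎

The next lemma is the basis of our converse. For nonnegative vectors, $\wedge$ denotes the coordinatewise minimum and $\|\cdot\|$ the sum of the coordinates.

**Lemma 4.** *Let $\mu$ be a probability vector on $D$ symbols, and let $K_k^0,K_k^1$, $1\le k\le n$, be $D\times D$ stochastic matrices. For $x\in\{0,1\}^k$, write $\mu_x=\mu K_1^{x_1}\cdots K_k^{x_k}$. If $t\ge0$ is an integer with $(t+1)^2>3Dn$, then there are $x,y\in\{0,1\}^n$ such that $x$ has at most $t$ ones, $y$ has at most $t$ zeros, and*
$$\|\mu_x\wedge\mu_y\|\ge3^{-t}.$$

*Proof.* Let $W_k$ be the set of pairs of nonnegative integers $(i,j)$ that have a *witness*: strings $x,y\in\{0,1\}^k$, with at most $i$ ones in $x$ and at most $j$ zeros in $y$, such that
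$$\|3^i\mu_x\wedge3^j\mu_y\|\ge1 .$$
Each $W_k$ is closed under increasing either coordinate, and $W_0$ contains every pair. Call the minimal elements of $W_k$ its *corners*.

Applying the same stochastic matrix to two vectors cannot decrease the mass of their minimum. So if $(i,j)\in W_k$, appending a 1 to both strings of a witness shows that $(i+1,j)\in W_{k+1}$. Appending a 0 shows that $(i,j+1)\in W_{k+1}$. Hence every element of $W_k\setminus W_{k+1}$ is a corner of $W_k$.

We claim that $W_k$ has at most $3D$ corners. List them as $(i_r,j_r)$, $1\le r\le m$, with $i_r$ strictly increasing and $j_r$ strictly decreasing. Choose witnesses $(x^r,y^r)$ and put
$$w_r=3^{i_r}\mu_{x^r}\wedge3^{j_r}\mu_{y^r},\qquad\text{so that }\|w_r\|\ge1.$$
If $r'=r+3l\le m$ with $l\ge1$, then
$$i_r+l\le i_{r+l},\qquad j_{r'}+l\le j_{r+2l}<j_{r+l}.$$
By minimality of corner $r+l$, the pair $(i_r+l,\,j_{r'}+l)$ is not in $W_k$. In particular, $(x^r,y^{r'})$ is not a witness for it, and therefore
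$$\|w_r\wedge w_{r'}\|<3^{-l}.$$

Now keep only the indices $1,4,7,\dots$. For each kept $r$, summing over the other kept indices gives
$$\sum_{r'\ne r}\|w_r\wedge w_{r'}\|<2\sum_{l\ge1}3^{-l}=1\le\|w_r\| .$$
Thus there is a symbol at which $w_r$ strictly exceeds every other kept vector. Different kept indices give different symbols, so $\lceil m/3\rceil\le D$. This proves the claim.

It follows that at most $3Dn$ pairs lie outside $W_n$. If $(t,t)$ were one of them, so would be all $(t+1)^2$ pairs in $\{0,\dots,t\}^2$. Hence $(t,t)\in W_n$. ∎

**Theorem 1.** *Let $\Gamma^*=\max\{\Gamma(\bar\epsilon,\epsilon),\Gamma(\epsilon,\bar\epsilon)\}$. Some finite number of messages learns if and only if $\Gamma^*\ge1$. More precisely:*

*(i) If $\Gamma^*>1$, three messages learn.*

*(ii) If $\Gamma^*=1$, nine messages learn.*

*(iii) If $\Gamma^*=1-\eta<1$, then for every $D$ and all sufficiently large $N$,*
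$$E_N(D,\epsilon,\bar\epsilon)\ge\min\{\pi_0,\pi_1\}\,27^{-D/\eta}.$$

*Proof.* For (i), assume by symmetry that $\Gamma(\bar\epsilon,\epsilon)>1$, and choose $v>\epsilon$ with $\Gamma(\bar\epsilon,v)>1$. Every block has level at most $\bar\epsilon$. By (1), for large $N$ at least a fraction $\theta=(1-\epsilon/v)/2$ of the blocks have level at most $v$. Apply Lemma 3 to $(\bar\epsilon,v)$, and let $N\to\infty$ and then $m\to\infty$.

Part (ii) is proved in Appendix A.

For (iii), note that $\eta\le\epsilon$ because $\Gamma^*\ge1-\epsilon$. The Lipschitz property and Lemma 1 provide distributions
$$G_0\in\mathcal P_0(\epsilon-\eta)\cap\mathcal P_1(\bar\epsilon),\qquad G_1\in\mathcal P_0(\bar\epsilon)\cap\mathcal P_1(\epsilon-\eta).$$
Put $t=\lfloor3D/\eta\rfloor$ and $n=\lfloor t/\eta\rfloor+1$. Then $t/n<\eta$, and
$$3Dn\le(3D/\eta)(t+1)<(t+1)^2.$$

Fix a strategy and divide the tandem into $n$ blocks. Let $K_k^i$ be the message transition matrix of block $k$ when all of its observations have distribution $G_i$. For large $N$, any $t$ blocks contain at most $\eta N$ agents. A string with at most $t$ ones therefore describes an admissible assignment under $H_0$, since its level is at most $(\epsilon-\eta)+\eta\bar\epsilon\le\epsilon$. Likewise, a string with at most $t$ zeros is admissible under $H_1$.

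For the two strings given by Lemma 4, the error probability is at least
$$\min\{\pi_0,\pi_1\}\,\|\mu_x\wedge\mu_y\|\ge\min\{\pi_0,\pi_1\}\,27^{-D/\eta}.\qquad∎$$

Case (iii) arises when a heavily contaminated agent under either hypothesis can imitate a better-than-average agent under the other. The obstruction disappears if a profile common to both hypotheses is announced. Indeed, choose $u>\epsilon$ with $\Gamma(u,u)>1$. A positive fraction of the agents have $\epsilon_k\le u$. They learn with three messages by part (i), while the others relay.

## IV. The Asymptotic Minimax Error

### A. Three or More Messages

In this subsection there is no peak constraint, and we write
$$E(D,\epsilon)=\limsup_{N\to\infty}E_N(D,\epsilon,1).$$
Since $\Gamma(1,\epsilon)=\Gamma(\epsilon,1)=1-\epsilon$, Theorem 1 gives
$$E(D,\epsilon)\ge\min\{\pi_0,\pi_1\}\,27^{-D/\epsilon}.\tag{2}$$
This holds even if a single uncontaminated observation reveals the hypothesis. Nevertheless, its exponent has the right order for every nominal pair. Let $\log^*x$ be the number of natural logarithms needed to reduce $x$ to at most 1.

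**Theorem 2.** *Fix $u>0$ with $\Gamma(u,u)>1$. There are constants $c,C>0$, depending only on $u$ and the nominal distributions, such that for $0<\epsilon\le u$:*

*(i) $E(3,\epsilon)\le C\epsilon^c$.*

*(ii) $E(7,\epsilon)\le\exp\{-1/(\epsilon\log^C(1/\epsilon))\}$ if $\epsilon<c$.*

*(iii) $E(D,\epsilon)\le\exp(-cD/\epsilon)$ if $D\ge C+4\log^*(1/\epsilon)$.*

*Proof.* The proof is given in Appendix B. ∎

The number of messages needed for a small error $\delta$ is thus of order $\epsilon\log(1/\delta)$, up to an additive $O(\log^*(1/\epsilon))$.

**Corollary 1.** *Let $D_N\ge3$ and $0<\epsilon^{(N)}\le u$, with $u$ as above. Then $E_N(D_N,\epsilon^{(N)},1)\to0$ if and only if $D_N/\epsilon^{(N)}\to\infty$.*

*Proof.* The error is nonincreasing in $D$ and nondecreasing in $\epsilon$. If the ratio is at most an integer $K$ along a subsequence, then $D_N\le K$ and $\epsilon^{(N)}\ge3/K$ along it, and Theorem 1(iii) applies.

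Conversely, fix $\delta>0$. Lemma 2 and Theorem 2(i) give $D_\delta$ and $\epsilon_\delta$ with $E(D_\delta,u)<\delta$ and $E(3,\epsilon_\delta)<\delta$. If the ratio diverges, every large $N$ has $D_N\ge D_\delta$ or $\epsilon^{(N)}\le\epsilon_\delta$. ∎

For comparison, with known contamination values and a nominal log-likelihood ratio unbounded in both directions, it is enough that the contamination vanish along a subsequence of agents [1, Theorem 5]. Here a fixed alphabet requires the mean contamination to vanish.

### B. One-Bit Messages

The LFDs $Q_0,Q_1$ at contamination $\epsilon$ have densities
$$q_0=(1-\epsilon)\max\{p_0,p_1/b\},\qquad q_1=(1-\epsilon)\max\{p_1,ap_0\},$$
where $0<a<1<b$ are chosen so that both integrate to one [2]. These constants exist, are unique, and are continuous in $\epsilon$. To see this, note that $s\mapsto\int\max\{p_0,sp_1\}$ is continuous and convex, and rises from 1 to $\Gamma(0,0)>1/(1-\epsilon)$ on $[0,1]$. The same holds with $p_0$ and $p_1$ exchanged.

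We have $a\le q_1/q_0\le b$. The ratio equals $b$ on $A=\{p_1\ge bp_0\}$ and equals $a$ on $B=\{p_1\le ap_0\}$. Also $Q_0(A)\ge\epsilon$ and $Q_1(B)\ge\epsilon$. Define
$$F=\frac{1-a}{b-a},\qquad M=1-bF=a(1-F),$$
$$\alpha=\frac{F}{Q_0(A)}=\frac{1-M}{Q_1(A)},\qquad \beta=\frac{1-F}{Q_0(B)}=\frac{M}{Q_1(B)}.$$

In the *harmonic rule*, each agent $k\ge\max\{\alpha,\beta\}$ acts as follows.

- If it receives 0 and $Y_k\in A$, it sends 1 with probability $\alpha/k$.
- If it receives 1 and $Y_k\in B$, it sends 0 with probability $\beta/k$.

In all other cases, and for all earlier agents, the message is relayed. The rule does not depend on $N$.

Our converse uses the curve
$$f_{a,b}(x)=\begin{cases}(1-M)\,(x/F)^a,&0\le x\le F,\\[2pt] 1-M\left(\dfrac{1-x}{1-F}\right)^b,&F\le x\le1.\end{cases}$$
It is increasing and concave, passes through $(F,1-M)$, and has slope $ab$ there.

**Theorem 3.** *(i) For every $\bar\epsilon$, the harmonic rule satisfies*
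$$P_{F,N}\le F+O\!\left(\frac{\log N}{N}\right),\qquad P_{M,N}\le M+O\!\left(\frac{\log N}{N}\right).$$

*(ii) Suppose that $\Gamma(\bar\epsilon,\bar\epsilon)\le1$, as is the case when $\bar\epsilon=1$. Every sequence of one-bit strategies satisfies*
$$1-P_{M,N}\le f_{a,b}(P_{F,N})+o(1).$$
*Thus $(F,M)$ is asymptotically Pareto optimal. If $\pi_0/\pi_1=ab$, then*
$$\lim_{N\to\infty}E_N(2,\epsilon,\bar\epsilon)=\pi_0F+\pi_1M.\tag{3}$$

*Proof.* The two parts are proved in Appendices C and D. ∎

Suppose that a symmetry of the observation space exchanges $P_0^*$ and $P_1^*$. Then $ab=1$, and with equal priors the limit in (3) is $1/(1+b)$.

The value (3) has a second interpretation. Consider agents who all have contamination $\epsilon$ and use a common rule because they do not know their positions. By [1, Theorem 6] and [7], their optimal asymptotic error is
$$\frac{2\sqrt{\pi_0\pi_1b/a}-1}{b/a-1},$$
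provided that $b/a\ge\max\{\pi_0/\pi_1,\pi_1/\pi_0\}$. When $\pi_0/\pi_1=ab$, this proviso holds and the expression equals (3). At this prior, *not knowing where the contamination is costs exactly as much as not knowing one's own position.*

## V. Numerical Examples

Let the priors be equal. First take a binary observation that is wrong with nominal probability $0.4$. Then
$$\Gamma(u,v)=\max\{1-u,\ 1-v,\ 0.6(2-u-v)\}.$$
A fusion center learns if and only if $\epsilon<1/6$. In that range, a finite-alphabet tandem learns if and only if $\epsilon+\bar\epsilon\le1/3$.

For one-bit messages and $\bar\epsilon\ge1/6$, the limiting error is $q=0.4(1-\epsilon)+\epsilon$. Here $\alpha=\beta=1$, so the harmonic rule reports the observation of one uniformly chosen agent. A long tandem can do no better. By contrast, when $\bar\epsilon=\epsilon$, three agents computing $(Y_1\text{ OR }Y_2)\text{ AND }Y_3$ already achieve $q-q(1-q)(1-2q)/2<q$.

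Next take nominal distributions $\mathcal N(-1,1)$ and $\mathcal N(1,1)$, with $\bar\epsilon=1$. Choose $\epsilon\approx0.043$ so that $b=e^2$. Then $A=[1,\infty)$, $B=(-\infty,-1]$ and $\alpha=\beta\approx1.84$. The limiting one-bit error is $1/(1+e^2)\approx0.119$, compared with about $0.195$ for one randomly chosen agent.

## VI. Conclusion

Known contamination can be overcome with three messages. Contamination of unknown location can defeat every finite alphabet, and Theorem 1 says exactly when it does. Without a peak constraint, the remaining error is governed by $D/\epsilon$.

We have not determined the sharp constant in this exponent, or whether the $\log^*$ term in Theorem 2 is needed. For one-bit messages and $\pi_0/\pi_1\ne ab$, Theorem 3 gives upper and lower bounds that do not coincide. The limiting error of selfish agents in this model is also open.

## Appendix: Proofs of Main Results

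### A. Proof of Theorem 1(ii)

Assume by symmetry that $\Gamma(\bar\epsilon,\epsilon)=1$. Since this exceeds $1-\bar\epsilon$, the set $\{(1-\epsilon)p_1>(1-\bar\epsilon)p_0\}$ has positive $P_1^*$-probability. Hence $\Gamma(\bar\epsilon,v)>1$ for every $v<\epsilon$.

Choose $u>\epsilon$ with $\Gamma(u,u)>1$. We run two three-message tests simultaneously, and decide $H_1$ if either test does.

The first is the veto test for $(u,u)$ with $m$ blocks and with the hypotheses exchanged. Its false alarm probability is at most $\exp(-\theta m^\gamma)+o(1)$, where $\theta=(1-\epsilon/u)/2$. Its missed detection probability is at most $m^{-\gamma}$ unless some block has level above $u$. Call such a profile *uneven*.

Put $\tau=(u-\epsilon)/(2m)$, and take $m$ large enough that $2\tau<\epsilon$. By (1), for large $N$ an uneven admissible profile has another block of level at most
$$\epsilon-\frac{u-\epsilon}{m-1}+o(1)\le\epsilon-2\tau.$$
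Refine the partition into $mm'$ blocks. Among the $m'$ sub-blocks of this block, the fraction with level above $\epsilon-\tau$ is at most
$$\frac{\epsilon-2\tau}{\epsilon-\tau}+o(1)\le1-\tau.$$
So at least a fraction $\tau/m$ of all $mm'$ blocks have level at most $\epsilon-\tau$.

The second test is the veto test for $(\bar\epsilon,\epsilon-\tau)$ with $mm'$ blocks. Let $N\to\infty$ and then $m'\to\infty$. By Lemma 3, its false alarm probability vanishes uniformly over admissible profiles. Its missed detection probability vanishes uniformly over the uneven ones. Letting $m\to\infty$ now makes both errors of the combined test vanish. ∎

### B. Proof of Theorem 2

Call $(D,L,\lambda)$, with $\lambda\ge0$, *attainable* if for large $N$ there is a $D$-message strategy whose two error probabilities are at most
$$\exp(-L+\lambda z+o(1))$$
for every $z\in[0,1]$ and every profile of level $z$.

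**Lemma 5.** *If $(D,L,\lambda)$ is attainable and $m\ge1$ is an integer, then $(D+2,\ m(L-\log m),\ m^2\lambda)$ is attainable.*

*Proof.* Run the strategy afresh on each of $m$ blocks, and decide $H_1$ if any copy does. This needs one additional absorbing message. By (1), a union bound and independence, the false alarm and missed detection probabilities are at most
$$e^{-(L-\log m)+m\lambda z+o(1)}\quad\text{and}\quad e^{-mL+m\lambda z+o(1)}.$$
Now run this new strategy on each of $m$ blocks, and decide $H_0$ if any copy does. This needs one more message, and the bounds become
$$e^{-m(L-\log m)+m^2\lambda z+o(1)}\quad\text{and}\quad e^{-(mL-\log m)+m^2\lambda z+o(1)}.$$
Finally, $mL-\log m\ge m(L-\log m)$. ∎

*Part (i).* Use the veto test for $(u,u)$. If $z\le u/(2m)$, then for large $N$ every block has level at most $u$. Both errors are then at most $m^{-\gamma}+o(1)$. Taking $m=\lfloor u/(2\epsilon)\rfloor$ proves (i) for $\epsilon\le u/4$. Enlarging $C$ covers the remaining values.

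*Part (ii).* The same argument shows that $(3,\ \gamma\log m,\ 2\gamma m\log m/u)$ is attainable, because the required bound is trivial when $z>u/(2m)$.

Let $\epsilon$ be small, and put $\ell=\lceil\log(1/\epsilon)\rceil$ and $m=\lceil\ell^{2/\gamma}\rceil$. Lemma 5 with multiplier $\ell$ gives an attainable triple $(5,L',\lambda')$ with
$$L'\ge\ell\log\ell\ge2\ell,\qquad 1\le\lambda'\le\log^C(1/\epsilon).$$
Apply the lemma again with multiplier $m'=\lfloor1/(\lambda'\epsilon)\rfloor\ge1$. We have $\log m'\le\ell$ and $(m')^2\lambda'\epsilon\le m'$. Hence
$$E(7,\epsilon)\le e^{-m'(\ell-1)}\le e^{-1/(\lambda'\epsilon)}.$$

*Part (iii).* Put $g=\Gamma(u,u)-1$ and suppose that $D\ge512/g^2+4\log^*(1/\epsilon)$. Then $d=D-1-2\log^*(1/\epsilon)\ge D/2$. By Lemma 2, the triple $(d+1,L_0,8L_0/g)$ is attainable for some $L_0\ge Dg^2/32\ge16$.

Let $T=g/(32\epsilon)$. If $T<1$, then Lemma 2 and $\epsilon\le u$ already give
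$$E(D,\epsilon)\le e^{-L_0}\le e^{-g^3D/(1024\epsilon)}.$$

If $T\ge1$, apply Lemma 5 in rounds. Starting from $\Pi_0=1$, round $j$ uses
$$m_j=\min\{\lfloor e^{\sqrt{L_{j-1}}}\rfloor,\ \lfloor T/\Pi_{j-1}\rfloor\},\qquad \Pi_j=m_j\Pi_{j-1},\qquad L_j=m_j(L_{j-1}-\log m_j).$$
Stop after the first round $J$ in which the second term attains the minimum. Then $T/2<\Pi_J\le T$.

Write $\sigma_j=\sqrt{L_j}/2$, so that $\sigma_0\ge2$. By induction, every round $j$ before the last satisfies
$$m_j\ge\tfrac12e^{2\sigma_{j-1}}\ge e^{\sigma_{j-1}},\qquad L_j\ge12m_j,\qquad \sigma_j\ge e^{\sigma_{j-1}}\ge2\sigma_{j-1}.$$
In such a round, $m_j$ exceeds the $j$-fold exponential of 1, while $m_j\le T<1/\epsilon$. Hence $J\le\log^*(1/\epsilon)$, and at most $D$ messages are used. Moreover, $\sigma_j\ge2^{j+1}$ for $j<J$, so
$$L_J\ge\Pi_JL_0\prod_{j=0}^{J-1}\Big(1-\frac1{2\sigma_j}\Big)\ge\frac{\Pi_JL_0}{2}.$$
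The final value of $\lambda$ is $8\Pi_J^2L_0/g$. Therefore
$$-\log E(D,\epsilon)\ge\Pi_JL_0\Big(\frac12-\frac{8\Pi_J\epsilon}{g}\Big)\ge\frac{\Pi_JL_0}{4}\ge\frac{g^3D}{8192\,\epsilon}.\qquad∎$$

### C. Proof of Theorem 3(i)

Integrating the bounds on $q_1/q_0$ gives
$$1\ge bQ_0(A)+a(1-Q_0(A)),\qquad 1\le aQ_0(B)+b(1-Q_0(B)).$$
Thus $Q_0(A)\le F$ and $Q_0(B)\le1-F$, which means that $\alpha,\beta\ge1$.

Fix admissible distributions under $H_0$. Put $\omega_k=(1-\epsilon_k)/(1-\epsilon)$, so that $\sum_{k=1}^N(1-\omega_k)\le0$. On $A^c$, which contains $B$, the measure $Q_0$ equals $(1-\epsilon)P_0^*$. Hence
$$P_k(A^c)\ge\omega_kQ_0(A^c),\qquad P_k(B)\ge\omega_kQ_0(B).$$

Let $x_k=\Pr(U_k=1)$. For $k\ge\max\{\alpha,\beta\}$ we have $x_k=x_{k-1}+v_k/k$, where
$$v_k=\alpha P_k(A)(1-x_{k-1})-\beta P_k(B)x_{k-1}\le\alpha(1-x_{k-1})-\omega_kS(x_{k-1}),\tag{4}$$
and
$$S(x)=(\alpha-F)(1-x)+(1-F)x=1-F+(\alpha-1)(1-x).$$
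On $[0,1]$, the function $S$ is nonincreasing and takes values in $[1-F,\alpha]$. Also $S(F)=\alpha(1-F)$.

Define $h(x)=\int_F^x ds/S(s)$. Then
$$\frac{d}{dx}\left[h(x)+\frac{\alpha(1-x)}{S(x)}\right]=\frac{S(x)-S(F)}{S(x)^2}.$$
The bracket is therefore maximized at $x=F$, which gives
$$h(x)+\frac{\alpha(1-x)}{S(x)}\le1\qquad(0\le x\le1).\tag{5}$$

Both $v_k$ and $h''$ are bounded. Taylor's theorem, (4) and (5) yield
$$kh(x_k)-(k-1)h(x_{k-1})=h(x_{k-1})+\frac{v_k}{S(x_{k-1})}+O(1/k)\le1-\omega_k+O(1/k).$$
Every agent's contamination enters this bound with the same weight. Summing over $k$ gives $Nh(x_N)\le O(\log N)$, since the finitely many initial agents contribute $O(1)$. As $h(x)\ge(x-F)/\alpha$ for $x\ge F$, the false alarm bound follows.

For missed detection, apply the same argument to $\Pr(U_k=0)$ under $H_1$, replacing $(Q_0,A,B,\alpha,\beta,F)$ by $(Q_1,B,A,\beta,\alpha,M)$. ∎

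### D. Proof of Theorem 3(ii)

Describe a one-bit message by the pair $(x,y)$ of probabilities that it equals 1 under $H_0$ and $H_1$. For any $0<a<1<b$, define $F$, $M$ and $f=f_{a,b}$ by the formulas of Section IV-B, and let
$$\mathcal R_{a,b}=\{(x,y)\in[0,1]^2:\ y\le f(x),\ 1-y\le f(1-x)\}.$$

**Lemma 6.** *The region $\mathcal R_{a,b}$ is preserved by each of the following operations:*

*(a) applying the same stochastic matrix under both hypotheses;*

*(b) running a two-state continuous-time Markov chain in which each rate under $H_1$ is between $a$ and $b$ times the corresponding rate under $H_0$.*

*Proof.* The region is convex, contains $(0,0)$ and $(1,1)$, and is invariant under exchanging the two messages. Every $2\times2$ stochastic matrix is a mixture of the identity, the exchange and the two constant maps. This proves (a).

For (b), we first show that
$$\frac{b(1-f(x))}{1-x}\le f'(x)\le\frac{af(x)}{x}\qquad(0<x<1).\tag{6}$$
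The right inequality is an equality for $x\le F$, and the left one is an equality for $x\ge F$. It remains to compare the two outer expressions. Substitute $x=Fs$ in the first range and $1-x=(1-F)s$ in the second. The required inequalities become, respectively,
$$as^{a-1}+(1-a)s^a\ge1,\qquad 1+(b-1)s^b\ge bs^{b-1}.$$
Both are instances of the weighted arithmetic–geometric mean inequality.

Let $\rho_i$ and $\nu_i$ be the rates from 0 to 1 and from 1 to 0 under $H_i$. A trajectory that starts with $0<x<1$ keeps this property. Along it, $\psi=y-f(x)$ satisfies
$$\begin{aligned}\dot\psi+(\rho_1+\nu_1)\psi&=\rho_1(1-f)-\nu_1f-f'\cdot\big(\rho_0(1-x)-\nu_0x\big)\\&\le\rho_0\big[b(1-f)-(1-x)f'\big]+\nu_0\big[xf'-af\big]\le0,\end{aligned}$$
by (6). So the condition $y\le f(x)$ is preserved. Starting points with $x\in\{0,1\}$ follow by continuity. The second condition follows by exchanging the messages. ∎

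We now show that a bounded amount of contamination reduces any one-bit strategy, up to a small error, to these two operations.

Fix $0<\epsilon'<\epsilon$ and $0<\delta<1/2$. Let $Q_0',Q_1'$ be the LFDs at contamination $\epsilon'$, with constants $a',b'$. Put
$$\tilde a=(1-2\delta)a',\qquad\tilde b=b'/(1-2\delta).$$
Let $G$ have density $\max\{p_0,p_1\}/\Gamma(0,0)$. Since $(1-\bar\epsilon)\Gamma(0,0)=\Gamma(\bar\epsilon,\bar\epsilon)\le1$, we have $G\in\mathcal P_0(\bar\epsilon)\cap\mathcal P_1(\bar\epsilon)$. Since $\Gamma(0,0)\le2$, we also have $Q_i'\le2G$.

Fix a strategy, and let $K_k(P)$ be the transition matrix of agent $k$ when $Y_k\sim P$. Call the agent *strong* if $|\det K_k(G)|<1-\delta$. Let $\mathcal J$ consist of the last $\lceil\delta^{-2}\rceil$ strong agents, or of all strong agents if there are fewer. Under $H_i$, assign $G$ to the agents in $\mathcal J$ and $Q_i'$ to the others. This is admissible as soon as $N(\epsilon-\epsilon')\ge\lceil\delta^{-2}\rceil$.

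Set $k_0=\min\mathcal J$ if $|\mathcal J|=\lceil\delta^{-2}\rceil$, and $k_0=1$ otherwise. Replace the input of agent $k_0$ by the constant 0. In the second case this changes nothing. In the first, under either hypothesis the product of the matrices of agents $k_0,\dots,N$ has a determinant of absolute value at most $(1-\delta)^{\delta^{-2}}\le\delta$. That determinant is the difference between the probabilities of output 1 for the two inputs. So each coordinate of the final pair changes by at most $\delta$.

The modified chain starts at $(0,0)\in\mathcal R_{\tilde a,\tilde b}$. Agents in $\mathcal J$ preserve this region by Lemma 6(a).

Any other agent $k\ge k_0$ is not strong. After exchanging its output labels if necessary, we may assume that $\det K_k(G)\ge1-\delta$. The off-diagonal entries of $K_k(G)$ then sum to at most $\delta$. Those of $K^{(i)}=K_k(Q_i')$ therefore have a sum $s_i\le2\delta$. From $(K^{(i)}-I)^2=-s_i(K^{(i)}-I)$ we obtain
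$$K^{(i)}=\exp\{\kappa_i(K^{(i)}-I)\},\qquad\kappa_i=-\frac{\log(1-s_i)}{s_i}\in\Big[1,\frac1{1-2\delta}\Big],$$
with $\kappa_i=1$ when $s_i=0$. Each entry of $K^{(1)}$ is between $a'$ and $b'$ times the corresponding entry of $K^{(0)}$. The agent thus acts as a continuous-time chain with rate ratios in $[\tilde a,\tilde b]$, and Lemma 6(b) applies.

The final pair of the modified chain therefore lies in $\mathcal R_{\tilde a,\tilde b}$. Since $f_{\tilde a,\tilde b}$ is increasing, every strategy satisfies, for large $N$,
$$1-P_{M,N}\le f_{\tilde a,\tilde b}\big(\min\{1,P_{F,N}+\delta\}\big)+\delta .$$
The function $f_{a,b}(x)$ is jointly continuous in $(a,b,x)$. Letting $\delta\downarrow0$ and $\epsilon'\uparrow\epsilon$ proves the inequality in the theorem.

Finally, concavity gives $f_{a,b}(x)\le1-M+ab(x-F)$, and hence
$$ab\,P_{F,N}+P_{M,N}\ge abF+M-o(1).$$
Together with part (i), this proves Pareto optimality and (3). ∎
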